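# Near-optimal index search for varying-coefficient linear models under smooth designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive varying-coefficient linear model approximates a regression function of $d$ variables by a linear form whose coefficients depend on a few unknown indices. The indices are usually found by a local search with no guarantee of a good fit. We show that this least squares problem can be solved to within a factor that does not depend on $d$, whether or not the model is true.

We assume a known design density whose logarithm has bounded Hessian and whose conditional laws satisfy a Poincaré inequality. We also assume that responses with a finite fourth moment can be observed at chosen points. For observational data a pilot estimator supplies the responses, and its error enters the bounds.

The benchmark is the best model with $k$ indices, up to an additive tolerance and a roughness term. For each fixed $k$ we find $k$ indices in polynomial time. With $3k$ indices the time is also polynomial in $k$, and the factor depends only on the design. With $2k$ indices the factor is polynomial in $k$, and equals $2k+1$ for a Gaussian design. No multiple of $k$ smaller than two is possible in polynomial time, unless vertex cover can be approximated within a factor below two. The methods rest on a criterion for the bandwidth matrix of local linear regression, every stationary point of which obeys an oracle inequality.

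**Keywords:** bandwidth matrix; computational complexity; index selection; local linear regression; model misspecification; oracle inequality; varying-coefficient linear models.

## 1 Introduction

Let $G(x)=E(Y\mid X=x)$, where $X\in\mathbb R^d$. Fan, Yao and Cai (2000) proposed to approximate $G$ by

$$g(x)=g_0(B^Tx)+\sum_{j=1}^d g_j(B^Tx)\,x_j, \tag{1.1}$$

choosing a single vector $B$ and the coefficient functions to minimise $E\{G(X)-g(X)\}^2$. The model is not assumed to be true. Smoothing is needed only along the index, so the difficulty of high dimension moves into the search for $B$. The criterion is not convex, and a grid search takes time exponential in $d$. Their backfitting algorithm is a local iteration. When they add a second index, they take it as known for computational reasons.

We ask whether good indices can be found reliably, and how many can be handled. Let $B$ have $k$ columns, and let $R_k$ be the smallest error attainable by (1.1). Assume the design condition (D) of §3.1, whose parameter $\kappa$ acts as a condition number. Assume also, as in condition (Q), that the design density is known and that responses can be observed at chosen points. Apart from an additive tolerance and a roughness term, the results are as follows, with $c$ an absolute constant.

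(a) In time polynomial in $d$ and $k$, we find $3k$ indices with error at most $c\kappa^2R_k$, or $2k$ indices with error at most $c\kappa^2k^3R_k$. For a Gaussian design the second bound is $(2k+1)R_k$ (Theorem 2).

(b) For each fixed $k$, in polynomial time, we find $k$ indices with error at most $c\kappa^2k^5R_k$ (Theorem 3). The case $k=1$ is the problem posed by Fan, Yao and Cai.

(c) The number $2k$ in (a) cannot be replaced by a smaller multiple of $k$ without a corresponding improvement for vertex cover, even for a Gaussian design (Theorem 4).

The main idea is to search over bandwidth matrices instead of directions. We average the residual sum of squares of a local linear fit over scales and add a log-determinant penalty. The gradient of this criterion measures local curvature. A function of the form (1.1) has no curvature along the level sets of its indices, and this nearly persists after non-Gaussian smoothing, with an error free of $d$. As a result every stationary point gives a good set of indices (Theorem 1).

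Earlier work is reviewed in §2, and the main results are in §3. Known indices and observational data are treated in §4. An example and the limits of the theory are in §5. The proofs of the theorems are in the Appendix.

## 2 Overview of index search methods

### 2.1 Varying-coefficient models

The one-index form of (1.1) goes back to Ichimura (1993). Xia and Li (1999) studied a cross-validation estimator in a shrinking neighbourhood of the true direction. Lu, Tjøstheim and Yao (2007) proved root-$n$ consistency for mixing processes without that restriction. These results describe the minimiser of a criterion. We know of no earlier guarantee, polynomial in $d$, for computing an approximate minimiser when $G$ is arbitrary.

### 2.2 Functions of a few projections

More is known about approximation by $f(B^Tx)$. Hristache et al. (2001) and Xia et al. (2002) adapt the shape of the kernel to the estimated directions, and our criterion is close in form to that of Xia et al. Active subspaces bound the error by eigenvalues of a gradient matrix (Constantine, Dow and Wang, 2014).

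For Gaussian designs with queries, De, Mossel and Neeman (2021) and Diakonikolas et al. (2024) obtain additive error $\epsilon$ at a cost exponential in a power of $1/\epsilon$. Diakonikolas, Kane and Ma (2026) obtain multiplicative guarantees for classification under log-concave designs.

These results do not cover (1.1), which need not depend on few projections. For example, $\sum_{j\ge2}g_j(x_1)x_j$ has one index, but its gradients can span $\mathbb R^d$.

### 2.3 Sources of the technique

Our local curvature matrix is the residual-based principal Hessian matrix of Li (1992). Balancing a matrix by a log-determinant term appears in Tyler (1987), in operator scaling (Garg et al., 2020), and in the analysis of recursive feature machines by Radhakrishnan, Belkin and Drusvyatskiy (2025). Lemma A.1 is an analogue, for local linear fits, of the derivative formulas of Guo, Shamai and Verdú (2005) and of stochastic localisation (Eldan, 2013).

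The factor two parallels the linear relaxation of vertex cover (Nemhauser and Trotter, 1975). Bei et al. (2021) relate independent sets to subspaces on which a family of alternating forms vanishes. Blais et al. (2019) trade the number of variables against error for functions of a few Boolean coordinates.

## 3 Varying-coefficient linear models with $k$ unknown indices

### 3.1 Approximation and design

Write $\|f\|^2=Ef(X)^2$, and assume $\|G\|<\infty$. The symbol $c$ denotes absolute constants that may change from line to line.

For a subspace $S$, let $\mathcal F(S)$ consist of the square integrable functions (1.1) in which the columns of $B$ span $S$. These are the functions that are affine on each translate of $S^\perp$. Define

$$R(S)=\min_{g\in\mathcal F(S)}\|G-g\|^2,\qquad R_k=\inf_{\dim S\le k}R(S),\qquad 1\le k\le d.$$

The minimum is attained by least squares conditional on the projection of $X$ on $S$. The infimum need not be attained.

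A law $\mu$ has *Poincaré constant* $\kappa$ if $\operatorname{var}_\mu f\le\kappa E_\mu|\nabla f|^2$ for all smooth $f$.

**Condition (D).** $X$ has density $p=e^{-V}$, where $V$ is twice continuously differentiable and $\|\nabla^2V\|_{\rm op}\le1$. The normalised restriction of $p$ to every affine subspace has Poincaré constant $\kappa\ge1$.

The bound 1 only fixes the scale of $X$. Condition (D) holds if $\kappa^{-1}I\preceq\nabla^2V\preceq I$ (Brascamp and Lieb, 1976). It also holds if $V$ has bounded Hessian and is the sum of a strongly convex function and a bounded one (Holley and Stroock, 1987), so multimodal designs are allowed.

No finite computation can see $G$ at all scales. We fix a resolution $0<h\le1/2$ and put

$$\omega(h)=\inf_{G_0\in C^1}\big(\|G-G_0\|+h\|\nabla G_0\|\big)^2 .$$

Then $\omega(h)\to0$ as $h\to0$ for every $G$, and $\omega(h)\le h^2\|\nabla G\|^2$ for smooth $G$. We seek a subspace $\hat S$ of small dimension such that

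$$R(\hat S)\le\Lambda\{R_k+\omega(h)\}+\epsilon, \tag{3.1}$$

where $\epsilon\in(0,1)$ is given and $\Lambda$ does not depend on $d$ or $G$.

### 3.2 A criterion for the bandwidth matrix

We use one of two choices of constants $(a,\eta,T)$:

- the *general tuning* $a=0$, $\ 0<\eta\le1/20$, $\ T=1/\eta$;
- the *Gaussian tuning* $a=1$, $\ \eta=0$, $\ T>1$, used only when $X\sim N(0,I)$.

In both cases $\|\nabla^2V-aI\|_{\rm op}\le\eta T$.

A *window* is a symmetric matrix $A\succeq TI$. Its bandwidth matrix is $H=(A-aI)^{-1}$, so large eigenvalues of $A$ are directions of fine smoothing. Let $W=X+H^{1/2}Z$, with $Z\sim N(0,I)$ independent of $X$. Given $W=y$, the vector $X$ has the *local law*

$$\nu(dx)\propto K_H(x-y)\,p(x)\,dx,$$

where $K_H$ is the $N(0,H)$ density.

Let $\bar x$ and $\Sigma$ be the mean and covariance of $\nu$. Let $\ell$ be the least squares affine fit to $G$ under $\nu$, and put $e=G-\ell$. Define

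$$C=E_\nu\{e\,(x-\bar x)(x-\bar x)^T\},\qquad N(A)=E(E_\nu e^2),\qquad D(A)=E(C\Sigma^{-1}C),$$

where the outer expectations are over $W$. Thus $N(A)$ is the population residual sum of squares of local linear regression with a Gaussian kernel.

With $J=2h^{-2}$ and a penalty $\lambda>0$, our criterion and its curvature matrix are

$$L_\lambda(A)=\int_1^JN(tA)\frac{dt}t+\lambda\log\det(A/T),\qquad \rho(A)=\int_1^JA^{1/2}D(tA)A^{1/2}\,dt .$$

Lemma A.1 shows that $L_\lambda$ has gradient $A^{-1/2}\{\lambda I-\rho(A)\}A^{-1/2}$. The first-order conditions for a minimum over $A\succeq TI$ are therefore

$$\rho(A)\preceq\lambda I,\qquad \rho(A)u=\lambda u\quad\text{for all }u\in\operatorname{range}(A-TI). \tag{3.2}$$

We call a window *stationary* if it satisfies (3.2).

**Theorem 1.** *Assume (D).*

*(i) For every window $A$ and every $k$,*

$$(1-5\eta)N(A)\le(1+8\eta)R_k+\omega(h)+2(\rho_1+\cdots+\rho_k), \tag{3.3}$$

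*where $\rho_1\ge\rho_2\ge\cdots$ are the eigenvalues of $\rho(A)$.*

*(ii) Stationary windows exist. For each of them, $\hat S=\operatorname{range}(A-TI)$ satisfies, for all $k$ simultaneously,*

$$\max\Big\{\lambda\dim\hat S,\ \frac{R(\hat S)}{\Gamma}\Big\}\le\frac{(1+8\eta)R_k+\omega(h)+2\lambda k}{1-5\eta}.$$

*Here $\Gamma=25T^2\kappa^2$ for the general tuning and $\Gamma=(2T-1)^2$ for the Gaussian tuning.*

**Remark 1.** If $\lambda k$ is of the order of $R_k+\omega(h)$, every stationary window selects $O(k)$ indices and loses only a constant factor. Part (i) also works in reverse. Any one window gives a lower bound on the error of all models with $k$ indices.

### 3.3 Implementation

**Condition (Q).** We can draw from $p$ and evaluate $\nabla V$, and $\kappa$ is known. At any chosen $x$ we can observe a fresh response with the law of $Y$ given $X=x$. Moreover $EY^4\le1$.

The moment bound fixes the scale of $Y$. Each draw, evaluation or response counts as one operation. We use real arithmetic and count an eigen-decomposition as polynomial work.

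Both algorithms truncate the responses at a polynomially large level. They estimate $\rho(A)$ by a Monte Carlo average $\hat\rho$ of local fits (Lemma A.5). The remaining constants are specified in the Appendix.

#### 3.3.1 Search with at least $2k$ indices

Let $r\ge2k$ be the number of indices allowed. Fix small numbers $\zeta$, $\lambda_0$ and a small step length $s$. Let $S(A)$ be the span of the eigenvectors of $A$ with eigenvalues above $(1+\zeta)T$. For $\lambda=\lambda_0,2\lambda_0,\ldots$, proceed as follows.

*Step 1:* Set $A=TI$.

*Step 2:* Compute $\hat\rho$ with $\|\hat\rho-\rho(A)\|_{\rm op}\le\zeta\lambda$.

*Step 3:* If a unit vector $u$ has $u^T\hat\rho u>(1+2\zeta)\lambda$, add $sA^{1/2}uu^TA^{1/2}$ to $A$. Otherwise, if a unit vector $u\in S(A)$ has $u^T\hat\rho u<(1-2\zeta)\lambda$, subtract $sA^{1/2}uu^TA^{1/2}$ from $A$. After either change, return to Step 2.

*Step 4:* If $\dim S(A)\le r$, output $\hat S=S(A)$. Otherwise go to the next $\lambda$.

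**Theorem 2.** *Assume (D) and (Q). Let $r\ge2k$ and $\theta=1-2k/(r+1)$. With probability at least $1-\epsilon$, the algorithm returns $\hat S$ of dimension at most $r$ satisfying (3.1) with*

$$\Lambda=c\,\kappa^2\theta^{-3}.$$

*If $X\sim N(0,I)$, one can take $\Lambda=1/\theta$. The number of operations is at most a fixed polynomial in $d$, $\kappa$, $1/\epsilon$ and $\log(1/h)$.*

For a Gaussian design, two indices thus come within a factor three of the best single index. With $O(k/\delta)$ indices the factor is $1+\delta$.

#### 3.3.2 Search with $k$ indices

This algorithm explores a tree of windows. It uses the general tuning with $\eta=1/(c_1k)$, and puts $q=c_1^2k^3$, $\gamma=1/(4k)$ and $\xi=(32k)^{-1/2}$. Here $c_1$ and $c_2$ are large absolute integers.

*Step 1:* Take $A=TI$ as the root.

*Step 2:* At a node $A$, compute $\hat\rho$. Restrict its quadratic form to the span of the eigenvectors of $A$ with eigenvalues at most $h^{-2}$. Let $E_A$ be the span of the $q$ leading eigenvectors of this restriction, or of all of them if there are fewer.

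*Step 3:* For each $u$ in a $\xi$-net of the unit sphere of $E_A$, create the child

$$A^+=(1-\gamma)(A+A^{1/2}uu^TA^{1/2})+\gamma TI. \tag{3.4}$$

Continue to depth $c_2k\log(k/h)$.

*Step 4:* Among nodes with at most $k$ eigenvalues above $2T$, select one minimising $\operatorname{tr}\hat\rho$. Output the span $\hat S$ of the corresponding eigenvectors.

**Theorem 3.** *Assume (D) and (Q). With probability at least $1-\epsilon$, the algorithm returns $\hat S$ of dimension at most $k$ satisfying (3.1) with $\Lambda=c\,\kappa^2k^5$. The number of operations is at most $h^{-c(k)}$ times a fixed polynomial in $d$, $\kappa$ and $1/\epsilon$, where $c(k)$ depends only on $k$.*

### 3.4 The factor two

A vertex cover of a graph is a set of vertices that meets every edge.

**Theorem 4.** *Consider a graph with $d-1$ vertices whose smallest vertex cover has size $m\ge1$. Let $X\sim N(0,I_d)$. There is an explicit $G$, computable in polynomial time, with $EG(X)^4\le1$ and $\|\nabla G\|\le cd^2$, such that:*

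*(i) $R_{m+1}=0$;*

*(ii) any $S$ with $R(S)\le c^{-1}d^{-16}$ yields, in polynomial time, a vertex cover of size at most $\dim S$.*

Suppose that an algorithm achieved (3.1) with $(2-\delta)k$ indices, for a fixed $\delta>0$. Allow $\Lambda$ to be polynomial in $d$, and the time to be polynomial in $d$, $1/\epsilon$ and $1/h$. Running it for every $k$ would give a cover of size at most $(2-\delta)(m+1)$. Since bounded $m$ can be handled by enumeration, this approximates vertex cover within a fixed factor below two.

That task is NP-hard under the unique games conjecture (Khot and Regev, 2008). A recent preprint removes the conjecture (OpenAI, 2026). In this sense the range $r\ge2k$ of Theorem 2 has the best possible constant.

## 4 Known indices and observational data

Suppose first that the coefficients in (1.1) may also depend on an observed variable $U$, as in the two-index model of Fan, Yao and Cai. Define $R$ and $\omega$ accordingly, with gradients taken in $x$ only.

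**Corollary 1.** *Suppose that the law of $X$ given $U=u$ satisfies (D) for every $u$, with a common $\kappa$. Suppose that (Q) holds with draws of $(X,U)$, gradients of the conditional log-density, and responses at chosen $(x,u)$. Then Theorems 1–3 hold with the general tuning.*

**Proof.** Take the local laws conditional on $(W,U)$. The identities and bounds in the Appendix hold for each $u$ and can be integrated over $u$. The algorithms and their analysis use only the integrated quantities. □

With observational data, responses cannot be obtained at chosen points. This is a real obstacle. Damian et al. (2024) give evidence that efficient methods can then need an arbitrarily high power of $d$ observations, even for Gaussian single-index models. The next result shows that the obstacle lies in prediction. Once any predictor is available, the index search adds only the costs stated above.

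**Corollary 2.** *Assume (D), with $p$ accessible as in (Q). Let $\tilde G$ be any estimator of $G$, built from independent or dependent data, with $\int\tilde G^4p\le1$. Run either algorithm with responses $\tilde G(x)$. Conditionally on the data, with probability at least $1-\epsilon$,*

$$R(\hat S)\le4\Lambda\{R_k+\omega(h)+3\|\tilde G-G\|^2\}+2\epsilon .$$

**Proof.** Each of $R(S)^{1/2}$, $R_k^{1/2}$ and $\omega(h)^{1/2}$ changes by at most $\|\tilde G-G\|$ when $G$ is replaced by $\tilde G$. Apply (3.1) to $\tilde G$ and use $(x+y)^2\le2x^2+2y^2$. □

The pilot need not be smooth, and its derivatives are never used.

## 5 An example and limitations

**Example.** Let $G(x)=x_1x_2$ and $X\sim N(0,I)$. This belongs to the exceptional class in the identification theorem of Fan, Yao and Cai, since either variable can serve as the index. With the Gaussian tuning and $A=\operatorname{diag}(A_1,A_2,T,\ldots,T)$,

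$$N(A)=\frac1{A_1A_2},\qquad \rho(A)=\frac{1-J^{-2}}{2A_1A_2}\operatorname{diag}(1,1,0,\ldots,0).$$

For small $\lambda$, every such window with $2\lambda A_1A_2=1-J^{-2}$ is stationary. The two ends of this curve select $x_1$ or $x_2$, and the points between select both. Theorem 4 is built from many such products, for which the choices cannot be made efficiently.

Our results concern approximation error and computational cost. They do not give limit distributions for the indices. The constants for non-Gaussian designs and the exponent $c(k)$ are large, and we report no numerical study. Condition (D) excludes designs with a boundary, such as the uniform law on a cube. We do not know whether the factor $\kappa^2$ is needed.

## Appendix: Proofs of Theorems 1–4

For a matrix, $|M|$ is the Frobenius norm. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\omega$ for $\omega(h)$. A subscript $f$ means that $G$ is replaced by $f$. Both $e$ and $C$ are linear in $G$, so $N(A)^{1/2}$ is a seminorm bounded by $\|G\|$.

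We use the following standard facts about a law $\nu\propto e^{-\Phi}$ with $0\prec m_-I\preceq\nabla^2\Phi\preceq m_+I$.

- It has Poincaré constant $1/m_-$ (Brascamp and Lieb, 1976).
- Its covariance lies between $I/m_+$ and $I/m_-$. The lower bound is the Cramér–Rao inequality.
- Both statements also hold for its conditional laws on affine subspaces.
- The $L^8$ norm of an affine function is at most $c$ times its $L^2$ norm (Borell, 1974).

The Poincaré inequality gives $\operatorname{var}_\nu\{(x-\bar x)^TM(x-\bar x)\}\le4|M|^2/m_-^2$ for symmetric $M$. Since $E_\nu e=0$, it follows that

$$|C|\le2\|e\|_\nu/m_- . \tag{A.1}$$

The local law of the window $tA$ has $\nabla^2\Phi=tA+\nabla^2V-aI$. In the *standardised coordinates* $(tA)^{1/2}(x-\bar x)$, it has mean zero and $\|\nabla^2\Phi-I\|_{\rm op}\le\eta/t$. Let $\tilde C$ and $\tilde\Sigma$ denote $C$ and $\Sigma$ in these coordinates. Then

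$$\rho(A)=\int_1^JE(\tilde C\tilde\Sigma^{-1}\tilde C)\frac{dt}t,\qquad(1-\eta)I\preceq\tilde\Sigma^{-1}\preceq(1+\eta)I. \tag{A.2}$$

For a matrix or vector $M$ depending on $(t,W)$, define a norm by $[M]^2=\int_1^JE|M|^2\,dt/t$.

**Lemma A.1.** *$N$ is continuously differentiable, with gradient $-D$.*

**Proof.** First let $G$ be bounded. Write $N=\int f(y,H)\,dy$, where

$$f(y,H)=\min_\ell\int(G-\ell)^2K_H(x-y)\,p(x)\,dx .$$

Differentiating the normal equations in $y$ gives

$$\nabla_y\ell(x)=H^{-1}C\Sigma^{-1}(x-\bar x). \tag{A.3}$$

First derivatives of $f$ may be computed with $\ell$ held fixed, because $\ell$ is the minimiser. Differentiating once more and using (A.3),

$$\nabla_y^2f=\int e^2\,\nabla_y^2K_H\;p\,dx-2p_W(y)\,H^{-1}C\Sigma^{-1}CH^{-1},$$

where $p_W$ is the density of $W$.

Move $A$ in a symmetric direction $\Delta$, so that $\dot H=-H\Delta H$. The heat equation $\dot K_H=\frac12\operatorname{tr}(\dot H\nabla_y^2K_H)$ yields

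$$\dot f=\tfrac12\operatorname{tr}(\dot H\nabla_y^2f)-p_W\operatorname{tr}(\Delta C\Sigma^{-1}C).$$

We have $E_\nu e^4\le c\sup G^4$. Hence $f$ and these derivatives are integrable in $y$, with integrals of their absolute values locally bounded in $A$. The first term therefore integrates to zero, and

$$N(A)-N(A+\Delta)=\int_0^1\operatorname{tr}\{\Delta D(A+s\Delta)\}\,ds .$$

The matrix $C\Sigma^{-1}C$ is bounded and continuous in $(y,A)$, so $D$ is continuous. By (A.1), $N$ and $D$ are bounded quadratic forms in $G$, locally uniformly in $A$. Both conclusions thus extend to $L^2(p)$ by density. □

In particular $N$ decreases as $A$ increases, and $\operatorname{tr}\rho(A)=N(A)-N(JA)$. The local laws of $JA$ have Poincaré constant at most $h^2$, so $N(JA)\le\omega$. Together with (A.2), this gives

$$N(A)-\omega\le\operatorname{tr}\rho(A)\le N(A),\qquad(1-\eta)[\tilde C]^2\le\operatorname{tr}\rho(A)\le(1+\eta)[\tilde C]^2 . \tag{A.4}$$

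**Lemma A.2.** *Let $\nu\propto e^{-\Phi}$ have mean zero, with $\|\nabla^2\Phi-I\|_{\rm op}\le\eta<1$. Let $Q$ be an orthogonal projection, and let $F\in L^2(\nu)$ be affine on each translate of its range. Then*

$$|QC_FQ|\le\frac{3\eta}{1-\eta}\,\|e_F\|_\nu .$$

**Proof.** All expectations are under $\nu$. Write $e=e_F=e_0(z)+g(z)^Tx$, where $z=(I-Q)x$ and $Qg=g$. The conditional Cramér–Rao bound gives $E|g|^2\le(1+\eta)\|e\|_\nu^2$. Put $\psi(x)=\nabla\Phi(x)-x$, which has mean zero and is $\eta$-Lipschitz.

Let $M=QMQ$ be symmetric with $|M|=1$. Integration by parts with $z$ fixed, together with $Ee=0$, gives

$$E(e\,x^TM\nabla\Phi)=E(g^TMx),\qquad E(g^TM\nabla\Phi)=0 .$$

Substituting $x=\nabla\Phi-\psi$, we obtain

$$\operatorname{tr}(MC_F)=E(e\,x^TMx)=-E(g^TM\psi)-E(e\,x^TM\psi).$$

By the Poincaré inequality, $E|M\psi|^2\le\eta^2/(1-\eta)$ and

$$\operatorname{var}(x^TM\psi)\le\frac{E|M\psi+(\nabla\psi)Mx|^2}{1-\eta}\le\frac{4\eta^2}{(1-\eta)^2}.$$

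By Cauchy–Schwarz, the two terms are at most $\eta\|e\|_\nu/(1-\eta)$ and $2\eta\|e\|_\nu/(1-\eta)$ in absolute value. Take the supremum over $M$. □

**Lemma A.3.** *Let $S$ be spanned by eigenvectors of a window $A$, and suppose that $A\preceq T'I$ on $S^\perp$, where $T'\ge T$. For the general tuning with $T'\le2T$, we have $R(S)\le25T^2\kappa^2N(A)$. For the Gaussian tuning, $R(S)\le(2T'-1)^2N(A)$.*

**Proof.** Put

$$\tau=T'-a,\qquad m_\pm=T'\pm\eta T,\qquad\chi=m_+/m_-,\qquad\upsilon=\tau(1+\tau\kappa)/m_- .$$

Suppose that we observe the $S$-component of $X$ exactly, and a copy $W'$ of its $S^\perp$-component with added $N(0,\tau^{-1}I)$ noise. Then $W$ can be generated by adding independent noise. So the mean squared residual of the affine fit given these observations is at most $N(A)$.

Fix the $S$-component and work on the corresponding translate of $S^\perp$. Let $n$ be the mean squared residual there, and let $b(W')$ be the local slope. The local laws have Hessians between $m_-I$ and $m_+I$. By (D), the law of $W'$ has Poincaré constant $\kappa+1/\tau$, since these constants add under convolution.

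By (A.3) and (A.1), $|\nabla b|=\tau|\Sigma^{-1}C|\le2\tau\chi\|e\|_\nu$. Subtract the linear function $(Eb)^Tx$ from $G$, which does not change $n$. Then $Eb=0$, and

$$E|b|^2\le(\kappa+1/\tau)\,4\tau^2\chi^2n=4\chi^2\upsilon m_-n .$$

Next,

$$E\operatorname{var}(G\mid W')=n+E(b^T\Sigma b)\le n+E|b|^2/m_- .$$

The gradient of $E(G\mid W')$ is $\tau\Sigma b$, so $\operatorname{var}E(G\mid W')\le\upsilon E|b|^2/m_-$. Adding the two bounds,

$$\operatorname{var}G\le\{1+4\chi^2\upsilon(1+\upsilon)\}\,n\le\chi^2(1+2\upsilon)^2n .$$

Averaging over the $S$-component gives $R(S)\le\chi^2(1+2\upsilon)^2N(A)$.

For the Gaussian tuning, $\kappa=\chi=1$ and $\upsilon=T'-1$. For the general tuning, $\chi\le21/19$, $\upsilon\le(20/19)(1+2T\kappa)$ and $T\kappa\ge20$. These give $\chi(1+2\upsilon)\le5T\kappa$. □

**Proof of Theorem 1.** (i) Let $\dim S\le k$, and let $F\in\mathcal F(S)$ attain $R=R(S)$. Let $Q$ be the orthogonal projection on $A^{1/2}S^\perp$. Then $P=I-Q$ projects on $A^{-1/2}S$. Write $N=N(A)$.

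In standardised coordinates, $F$ is affine along the range of $Q$ for every $t$ and $W$. Lemma A.2, with $\eta/t$ in place of $\eta$, and the monotonicity of $N_F$ give

$$[Q\tilde C_FQ]^2\le\frac{9\eta^2}{(1-\eta)^2}\int_1^JN_F(tA)\frac{dt}{t^3}\le\frac{9\eta^2}{2(1-\eta)^2}\big(N^{1/2}+R^{1/2}\big)^2 .$$

By (A.4), $(1-\eta)[\tilde C_{G-F}]^2\le R$. Hence, with $b=2.2\eta$,

$$(1-\eta)^{1/2}[Q\tilde CQ]\le(1+b)R^{1/2}+bN^{1/2}. \tag{A.5}$$

Every symmetric matrix satisfies $|M|^2\le|QMQ|^2+2|MP|^2$. By (A.2), $(1-\eta)[\tilde CP]^2\le\operatorname{tr}(P\rho)$. Combining these with (A.4), (A.5) and Cauchy–Schwarz,

$$(1-2\eta)N-\omega\le(1-\eta)[\tilde C]^2\le(1+2b)\{(1+b)R+bN\}+2\operatorname{tr}(P\rho).$$

For $\eta\le1/20$ we have $b(1+2b)\le3\eta$ and $(1+b)(1+2b)\le1+8\eta$. Also $\operatorname{tr}(P\rho)\le\rho_1+\cdots+\rho_k$. Taking the infimum over $S$ proves (3.3).

(ii) The criterion is continuous and tends to infinity with $\|A\|_{\rm op}$. It therefore has a minimiser, which is stationary. At any stationary window, $\lambda\dim\hat S\le\operatorname{tr}\rho\le N$. Lemma A.3 with $T'=T$ gives $R(\hat S)\le\Gamma N$. Finally, use (3.3) with $\rho_i\le\lambda$. □

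The next two lemmas control the iteration and its Monte Carlo error.

**Lemma A.4.** *Suppose that $|G|\le B_0$. Let $A$ be a window, $v^TA^{-1}v\le2$ and $0\le s\le1/2$. Then*

$$|v^TD(A+svv^T)v-v^TD(A)v|\le cB_0^2s^{1/2}.$$

**Proof.** Passing to $A+svv^T$ amounts to observing, in addition to $W$, the value $v^TX$ with independent Gaussian noise of variance $1/s$. Put $z=v^T(x-\bar x)$. The new local law is

$$\nu'\propto\exp(\sigma z-sz^2/2)\,\nu,$$

where $\sigma=s\,z(X)+s^{1/2}Z'$ and $Z'\sim N(0,1)$. Thus $E\sigma^2\le3s$.

Consider the laws $\mu\propto\exp(\sigma'z-s'z^2/2)\,\nu$ with $0\le s'\le s$. In the coordinates $A^{1/2}x$, their Hessians lie between $I/2$ and $3I$. Let $\Pi$ be the projection on affine functions in $L^2(\mu)$, and let $z_\mu=z-E_\mu z$. With all local quantities computed under $\mu$,

$$\varphi(\mu):=v^TC\Sigma^{-1}Cv=\max_{l\text{ affine}}E_\mu(2ez_\mu l-l^2).$$

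The maximum is attained at $l=\Pi(ez_\mu)$. The centring of $z$ is immaterial because $\Pi e=0$.

Tilt $\mu$ in the direction of a centred function $g$. Then $\dot e=-\Pi(eg)$, and so

$$\dot\varphi=E_\mu\big[g\{2ez_\mu l-l^2-2e\,\Pi(z_\mu l)\}\big].$$

By Borell's inequality, the $L^8(\mu)$ norm of $z_\mu$ is at most $c$, and those of $e$, $l$ and $\Pi(z_\mu l)$ are at most $cB_0$. Hence $|\dot\varphi|\le cB_0^2\|g\|_\mu$.

First raise $s'$ from $0$ to $s$, with $\sigma'=0$. Along this path $E_\mu z^2$ decreases, so $\operatorname{var}_\mu(z^2)\le c$ by the Poincaré inequality. Then move $\sigma'$ from $0$ to $\sigma$, along which $\operatorname{var}_\mu z\le c$. It follows that $|\varphi(\nu')-\varphi(\nu)|\le cB_0^2(s+|\sigma|)$. Take expectations. □

**Lemma A.5.** *Assume (D) and (Q), with $|Y|\le B_0$. For any window $A$, the matrix $\rho(A)$ can be estimated within $\delta$ in operator norm, with probability $1-\alpha$, in time polynomial in $d$, $B_0$, $\log J$, $1/\delta$ and $1/\alpha$.*

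**Proof.** By (A.2), $\rho(A)$ equals $\log J$ times the mean of $\tilde C\tilde\Sigma^{-1}\tilde C$, where $\log t$ is uniform on $[0,\log J]$ and $W$ is drawn for the window $tA$. This matrix has norm at most $cB_0^2$ by (A.1). Polynomially many draws of $(t,W)$ therefore suffice.

For each draw, the matrix is a translation-invariant function of the moments of $x$ up to order three and of $E_\nu(Yx^{\otimes j})$, $j\le2$. In standardised coordinates these moments are polynomially bounded and $\tilde\Sigma\succeq I/2$. The function is thus Lipschitz, with a polynomial constant, within an inverse polynomial distance of their true values. By Chebyshev's inequality, sample moments from polynomially many draws from $\nu$, with fresh responses, are accurate enough.

It remains to draw from $\nu$. After the linear change of variables, its negative log-density has Hessian between $I/2$ and $3I/2$. For such a law, the Langevin algorithm started from a Gaussian at the mode reaches total variation error $\alpha'$ in time polynomial in $d$ and $1/\alpha'$ (Dalalyan, 2017). The mode is located to the required accuracy by gradient descent from $X$, which is itself a draw from $\nu$. Take $\alpha'$ inverse polynomial and apply a union bound. □

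**Truncation.** Truncating $Y$ at $\pm B_0$ changes $G$ by at most $1/B_0$ in norm. It therefore changes each of $R(S)$, $R_k$ and $\omega$ by at most $2/B_0$. Take $B_0=12\Lambda/\epsilon$. It is then enough to prove (3.1) with $\epsilon/2$, assuming $|Y|\le B_0$ and $\|G\|\le1$.

In the next two proofs we work on the event that all estimates $\hat\rho$ have the required accuracy. Lemma A.5 and a union bound over the stated number of calls give this event probability at least $1-\epsilon$.

**Proof of Theorem 2.** We may assume $r<d$, so that $\theta\ge1/d$. Let $\zeta\le1/24$ and

$$s=\min\{\zeta/2,\ (\zeta\lambda)^2/(cB_0^2\log J)^2\},$$

with $c$ large.

*Termination.* A subtraction in Step 3 changes $A$ only on $S(A)$, and $(1-s)(1+\zeta)\ge1$. So $A$ remains a window.

Put $v=A^{1/2}u$. Apply Lemma A.1, and Lemma A.4 with the vector $t^{1/2}v$ at each scale $t$. This gives

$$L_\lambda(A\pm svv^T)-L_\lambda(A)\le\pm s\{\lambda-u^T\rho(A)u\}+cB_0^2s^{3/2}\log J .$$

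In both cases of Step 3 the first term is at most $-s\zeta\lambda$. Each step therefore lowers $L_\lambda$ by at least $s\zeta\lambda/2$. Since $L_\lambda\ge0$ and $L_\lambda(TI)\le\log J$, there are at most $2\log J/(s\zeta\lambda)$ steps.

*Accuracy.* On reaching Step 4 we have $\rho\preceq(1+3\zeta)\lambda I$, and $u^T\rho u\ge(1-3\zeta)\lambda$ for unit $u\in S(A)$. Put $R^*=(1+8\eta)R_k+\omega$. By (A.4) and (3.3),

$$(1-3\zeta)\lambda\dim S(A)\le N(A),\qquad(1-5\eta)N(A)\le R^*+2k(1+3\zeta)\lambda .$$

Let $\theta'=\theta-5\eta-6\zeta$, which will be positive. If $\dim S(A)\ge r+1$, these inequalities imply

$$\lambda\le\lambda^*:=R^*/\{(r+1)\theta'\}.$$

The algorithm therefore stops with $\lambda\le\lambda^*+\lambda_0$. Substituting this bound, and using $2k/(r+1)=1-\theta$, we obtain

$$N(A)\le R^*/\theta'+4k\lambda_0 .$$

Now apply Lemma A.3 with $T'=(1+\zeta)T$.

For the general tuning, take $\eta=\theta/20$ and $\zeta=\theta/24$. Then $\theta'=\theta/2$, and the factor in Lemma A.3 is at most $c\kappa^2/\theta^2$. The choice $\lambda_0=\epsilon\theta^2/(ck\kappa^2)$ gives the first assertion.

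For the Gaussian tuning, take $T=1+\zeta$, $\zeta=\epsilon\theta^2/c$ and $\lambda_0=\epsilon/(ck)$. The factor in Lemma A.3 is $1+O(\zeta)$, and $R^*\le2$. Hence $R(\hat S)\le R^*/\theta+\epsilon/2$.

In both cases all parameters, and the number of values of $\lambda$ tried, are polynomially bounded. □

For Theorem 3 we need to know that directions already resolved below $h$ carry little curvature.

**Lemma A.6.** *With the general tuning, let $u$ be a unit vector with $|A^{-1/2}u|\le h$. Then $[\tilde Cu]\le6\omega^{1/2}$.*

**Proof.** Let $G_0\in C^1$ with $\|\nabla G_0\|<\infty$. Work in standardised coordinates, but let $\nabla G_0$ denote the gradient in the original ones. Put $\psi_u=u^T(\nabla\Phi-x)$. It has mean zero and Lipschitz constant at most $ht^{-1/2}$. Also $|\partial_uG_0|\le ht^{-1/2}|\nabla G_0|$.

For a unit vector $z$, integration by parts gives

$$z^T\tilde C_{G_0}u=E_\nu\{(z^Tx)\,\partial_uG_0\}-E_\nu\{e_{G_0}(z^Tx)\psi_u\}.$$

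Here we used that $x$ and $e_{G_0}$ have mean zero and that $\partial_u\ell$ is constant. The Poincaré inequality gives

$$\operatorname{var}_\nu\{(z^Tx)\psi_u\}\le16h^2/t,\qquad\|e_{G_0}\|_\nu\le\|\nabla G_0\|_\nu .$$

Thus $|\tilde C_{G_0}u|\le6ht^{-1/2}\|\nabla G_0\|_\nu$, and so $[\tilde C_{G_0}u]\le6h\|\nabla G_0\|$. By (A.4), $[\tilde C_{G-G_0}]\le2\|G-G_0\|$. Add the two bounds and minimise over $G_0$. □

**Proof of Theorem 3.** Compute each $\hat\rho$ to accuracy $\delta=\epsilon/(cdk^5\kappa^2)$. Fix a $k$-dimensional $S$ with $R=R(S)\le R_k+\delta$. Call a node *compatible* if

$$w^TAw\le2T|w|^2\qquad\text{for all }w\in S^\perp .$$

The root is compatible, and a compatible node has at most $k$ eigenvalues above $2T$. We show that some compatible node satisfies

$$N(A)\le ck^3(R+\omega+\delta). \tag{A.6}$$

Define $Q$ and $P$ as in the proof of Theorem 1, and write $N=N(A)$.

*First, if every unit $u\in E_A$ has $|Qu|>\xi$, then (A.6) holds.*

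Let $\Pi_A$ project on $E_A$, and let the columns of $O$ be an orthonormal basis of the range of $P$. The hypothesis implies that $M=(I-\Pi_A)O$ has all singular values at least $\xi$. Put

$$\Xi=M(M^TM)^{-1}O^T .$$

This matrix has rank $k$, range in $E_A^\perp$ and operator norm at most $1/\xi$. Since $O^T\Xi=O^T$, we have $I-\Xi=Q(I-\Xi)$. The identity

$$\tilde C=(I-\Xi)^T\tilde C(I-\Xi)+\Xi^T\tilde C(I-\Xi)+\tilde C\,\Xi$$

then gives

$$[\tilde C]\le\xi^{-2}\Big\{4[Q\tilde CQ]+3k^{1/2}\sup_{u\perp E_A,\ |u|=1}[\tilde Cu]\Big\}.$$

Split such a $u$ into $u_1+u_2$, according to whether the eigenvalues of $A$ are at most $h^{-2}$ or larger. The choice of $E_A$ and $\operatorname{tr}\rho\le N$ give $u_1^T\rho u_1\le N/q+2\delta$. Lemma A.6 applies to $u_2$. Hence the supremum is at most $c(N/q+\delta+\omega)^{1/2}$. With (A.4), (A.5) and $\xi^{-2}=32k$, we get

$$N^{1/2}\le ck\big\{R^{1/2}+\eta N^{1/2}+(kN/q)^{1/2}+k^{1/2}(\omega+\delta)^{1/2}\big\}.$$

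For $c_1$ large, the two terms involving $N$ on the right contribute at most $N^{1/2}/2$. This proves (A.6).

*Second, a compatible node that fails (A.6) has a compatible child that makes progress.*

By the first part, the net contains a $u$ with $|Qu|^2\le4\xi^2=\gamma/2$. For unit $w\in S^\perp$, we have $(u^TA^{1/2}w)^2\le(\gamma/2)\,w^TAw$. So the child (3.4) satisfies

$$w^TA^+w\le\{(1-\gamma)(2+\gamma)+\gamma\}T\le2T,$$

and it is compatible.

Let $\mathcal D(A)$ be the determinant of the quadratic form $A^{-1}$ restricted to $S$. Adding $A^{1/2}uu^TA^{1/2}$ to $A$ multiplies $\mathcal D$ by $1-|Pu|^2/2\le9/16$. The rest of (3.4) multiplies it by at most $(1-\gamma)^{-k}\le4/3$. Thus $\mathcal D(A^+)\le\frac34\mathcal D(A)$.

*Third, this cannot continue for long.*

Every $u\in E_A$ of unit length has $u^TAu\le h^{-2}$. After $n$ steps, therefore, $\|A\|_{\rm op}\le T+nh^{-2}$. Since $\mathcal D(TI)=T^{-k}$, a path of $n$ such steps requires

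$$(3/4)^n\ge(1+nh^{-2})^{-k}.$$

This forces $n\le ck\log(k/h)$. For $c_2$ large, the tree thus contains a compatible node satisfying (A.6).

By (A.4), $|\operatorname{tr}\hat\rho-N(A)|\le\omega+d\delta$ at every node. The selected node therefore has $N(A)\le ck^3(R_k+\omega+d\delta)$. Lemma A.3 with $T'=2T=2c_1k$ gives (3.1).

Each net can be built from a grid with at most $\exp\{ck^3\log(2k)\}$ points. Since $h\le1/2$, the tree has at most $h^{-c(k)}$ nodes. □

**Proof of Theorem 4.** Let the edges be $\{i_l,j_l\}$ for $l=1,\ldots,n$, where $n\le d^2$. Let $\phi(t)=t^3(1-t)^3$ on $[0,1]$ and $\phi(t)=0$ elsewhere. Put $\phi_l(t)=\phi(nt-l+1)$, and define

$$G(x)=\sum_{l=1}^n\phi_l(x_d)\,x_{i_l}x_{j_l}.$$

The $\phi_l$ are nonzero on disjoint intervals, which gives the bounds on $EG^4$ and $\|\nabla G\|$. Given $x_d$ and the coordinates in a vertex cover, $G$ is affine in the remaining coordinates. This proves (i).

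For (ii), let $Q$ project on $S^\perp$. Fix an edge $\{i,j\}=\{i_l,j_l\}$, and put $\psi=\phi_l(x_d)/E\phi_l(X_d)^2$. With $\mathbf e_i$ denoting the coordinate vectors,

$$E(\psi\,\nabla^2G)=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T .$$

Let $w=Q\mathbf e_i$ and $w'=Q\mathbf e_j$. Write $\partial_w^*f=(w^Tx)f-\partial_wf$ for the Gaussian adjoint of $\partial_w$.

The function $\partial_w^*\partial_{w'}^*\psi$ has norm at most $cn^3$. It is orthogonal to $\mathcal F(S)$, by integration by parts on translates of $S^\perp$. Hence

$$Q_{ii}Q_{jj}+Q_{ij}^2=E(\psi\,\partial_w\partial_{w'}G)=E(G\,\partial_w^*\partial_{w'}^*\psi)\le cn^3R(S)^{1/2}.$$

Under the hypothesis of (ii), with its constant large enough, the right side is below $1/(4d^2)$. The set $\{i<d:Q_{ii}<1/(2d)\}$ therefore meets every edge. Its size $m'$ satisfies

$$m'\{1-1/(2d)\}\le\operatorname{tr}(I-Q)=\dim S .$$

Since $m'<d$ is an integer, $m'\le\dim S$. □
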